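\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propo}[thm]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\be}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{Exact Tensor Completion from $O(rn^{3/2}/\sqrt{\ell})$ Entries at Every Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many random entries does an algorithm with a given time budget need to reconstruct an $n\times n\times n$ symmetric tensor with $r$ orthogonal, $\mu$-incoherent components? For bounded incoherence and condition number, Jain and Oh showed that $O(r^5n^{3/2}\log^4n)$ entries suffice. Potechin and Steurer improved this to $rn^{3/2}(\mu\log n)^{O(1)}$. We show that a semidefinite program of size $n^{O(\ell)}$ recovers the tensor exactly from $O(\mu^3rn^{3/2}/\sqrt\ell)$ entries, for every rank $r\le n$ and every level $\ell\le n^{1-\delta}/\mu^2$. The bound has no logarithm and no condition number. Thus any constant multiple of $\mu^3rn^{3/2}$ entries suffices in polynomial time. For bounded $\mu$, subexponential time brings the sample size within an arbitrarily small power of $n$ of the parameter count $rn$. Orthogonality can be dropped at the price of a factor $r^{3/2}$. The main step is a sum-of-squares bound for sparse random tensors with unequal variances, in which the error scales with the squared distance to the true components.
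\end{abstract}

\section{Introduction}

Multi-way data are often modeled by low-rank tensors, and often most entries of the array are never measured. Jain and Oh \cite{JO14} proved that alternating minimization reconstructs a tensor with a low-rank orthogonal decomposition from a vanishing fraction of its entries. Their main theorem reaches accuracy $\varepsilon$ when each entry is revealed with probability
\begin{equation}\label{eq:JO}
p\;\ge\;C\,\frac{\mu^6r^5(\sigma_{\max}/\sigma_{\min})^4(\log n)^4\log(r\|T\|_F/\varepsilon)}{n^{3/2}}\;.
\end{equation}
The best published bound we know for this class is due to Potechin and Steurer \cite{PS17}, who need $p\ge r(\mu\log n)^{O(1)}/n^{3/2}$.

These tensors have only about $rn$ parameters. For random parity equations, the analogous gap between $n$ and $n^{3/2}$ can be closed gradually by spending more time \cite{RRS17,SH26}. We prove such a tradeoff for exact completion, while keeping the sample size linear in the rank and free of logarithms.

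\noindent{\bf Problem formulation.}
Let $U=[u_1,\dots,u_r]\in\R^{n\times r}$ have orthonormal columns, with span $V$. Our main object is the {\em orthogonal model} of \cite{JO14}:
\[
T=\sum_{a=1}^r\sigma_a\,u_a^{\otimes3},\qquad \sigma_a>0,\qquad \|u_a\|_\infty\le\mu/\sqrt n\ \text{ for all }a.
\]
Positivity of $\sigma_a$ is no restriction, since $u_a$ can be negated. We also treat the {\em subspace model}, in which $T$ is any symmetric tensor in $V\otimes V\otimes V$ and $\|u\|_\infty\le\mu/\sqrt n$ for every unit vector $u\in V$. There $\mu^2=\mu_0r$, where $\mu_0$ bounds the usual coherence of $V$.

Sampling is as in \cite{JO14}. Each triple $i\le j\le k$ is put in $\Omega$ independently with probability $p$, together with its permutations. We observe $\cP_\Omega(T)$, which equals $T$ on $\Omega$ and is zero elsewhere.

\noindent{\bf Notations.}
We write $N[x,y,z]=\sum N_{ijk}x_iy_jz_k$. The unfolding $N_{(1)}$ is the $n\times n^2$ matrix with rows indexed by $i$, and $\bar N$ is the average of the six transposes of $N$. A fiber fixes two indices and a slice fixes one. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Throughout, $\nu=\mu^2/n$. The letter $C$ denotes constants that depend only on the parameter $\delta$ of Theorem \ref{thm:main}.

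\subsection{Algorithm}

An orthogonal tensor is the third moment of the measure with mass $\sigma_a$ at $u_a$. This measure lives on the set $\{\|x\|^2\le1,\ x_i^2\le\nu\}$. We optimize over the sum-of-squares relaxation of such measures.

Fix an integer $\ell\ge1$. For polynomials in $x\in\R^n$, write $f\preceq f'$ if $f'-f$ is a sum of terms $\chi g^2$, each of degree at most $8\ell$, where
\[
\chi\in\big\{1,\ \ 1-\|x\|^2,\ \ \nu-x_i^2,\ \ (1-\|x\|^2)(\nu-x_i^2)\ :\ i\in[n]\big\}.
\]
A {\em pseudo-measure} is a linear functional $L$ on the span of the monomials of degrees $2,\dots,8\ell$, such that $L(f)\ge0$ for every $f\succeq0$ in this span. Each $\chi$ is positive at the origin, so a representation of such an $f$ uses only polynomials with $g(0)=0$. The condition on $L$ therefore says that the quadratic forms $g\mapsto L(\chi g^2)$ are positive semidefinite on these polynomials.

\begin{algorithm}[ht]
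\caption{Level-$\ell$ tensor completion}\label{algo}
\begin{algorithmic}[1]
\STATE Input: $\cP_\Omega(T)$, $\Omega$, $\mu$, $\ell$
\STATE Minimize $L(\|x\|^2)$ over pseudo-measures with $L(x_ix_jx_k)=T_{ijk}$ for all $(i,j,k)\in\Omega$
\STATE Output: $\widehat T=L(x^{\otimes3})$
\end{algorithmic}
\end{algorithm}

This is a semidefinite program of size $n^{O(\ell)}$. It does not need to know the rank.

\subsection{Main Result}

\begin{thm}\label{thm:main}
For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $T$ follow the orthogonal model or the subspace model, and let $1\le\ell\le n^{1-\delta}/\mu^2$. If
\[
p\;\ge\;C\,\frac{\mu^3\,r}{\sqrt\ell\;n^{3/2}}\;,
\]
then with probability at least $1-n^{-5}$:
\begin{itemize}
\item every optimal solution of the program in Algorithm \ref{algo} satisfies $L(x^{\otimes3})=T$; and
\item every feasible $L$ whose value is within $\zeta$ of the optimum satisfies $\|L(x^{\otimes3})-T\|_F\le Cn\zeta$.
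\end{itemize}
In particular, error $\varepsilon\|T\|_F$ is reached in $n^{O(\ell)}\,{\rm polylog}(1/\varepsilon)$ operations, from the same sample for all $\varepsilon\le1/2$.
\end{thm}

The proof is in Section \ref{sec:analysis}. Condition \eqref{eq:JO} can hold only when $\mu^2\le\sqrt n$, so the case $\delta=1/2$, $\ell=1$ already covers the whole range of \cite{JO14}. It replaces $\mu^6r^5$ by $\mu^3r$, and it removes the condition number, the logarithms and the dependence on $\varepsilon$. Larger levels give more.
\begin{itemize}
\item For every fixed $c>0$, a constant level succeeds with $c\,\mu^3rn^{3/2}$ entries, in polynomial time.
\item For bounded $\mu$ and $r\le n^{0.99}$, level $\ell=r$ succeeds with $O(\sqrt r\,n^{3/2})$ entries. This is the dependence on $r$ that Jain and Oh observed in simulations on random tensors. Here it holds for every incoherent orthogonal tensor, in time $n^{O(r)}$.
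\item For bounded $\mu$, any rank and any fixed $b\in(0,1)$, $O(rn^{(3-b)/2})$ entries suffice in time $\exp(O(n^b\log n))$.
\end{itemize}
In the orthogonal model, the exponents of $\mu$, $r$, $\ell$ and $n$ cannot be improved for this program (Section \ref{sec:limit}).

In the subspace model the sample size is $O(\mu_0^{3/2}r^{5/2}n^{3/2}/\sqrt\ell)$. This covers non-orthogonal decompositions, however ill-conditioned. It also covers non-symmetric tensors whose three mode subspaces are incoherent and have dimension at most $r$. To see this, place the six transposes in a symmetric tensor of side $3n$ whose other entries are known zeros.

Two aspects of \cite{JO14} are not improved. Alternating minimization is much faster than Algorithm \ref{algo}, even at level one. Also, our uniqueness statement concerns the convex program, and we do not study the rank minimization problem.

\subsection{Related Work}

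{\em Tensor completion}: Barak and Moitra \cite{BM16} introduced sum-of-squares relaxations for approximate completion and related the exponent $3/2$ to the refutation of random constraints. Potechin and Steurer \cite{PS17} obtained exact recovery at constant degree, with no condition number, for orthogonal tensors that need not be symmetric. Theirs is the closest result to ours, and we follow their plan of building a dual certificate that has a sum-of-squares proof. Spectral methods give approximate recovery \cite{MS18}, and weak recovery without logarithms \cite{SZ24}. Nonconvex methods give exact recovery beyond the orthogonal case \cite{XY19,CLPC19,LM20,TMPTC22}. They use $n^{3/2}\,{\rm polylog}(n)$ entries, times factors that are superlinear in the rank and depend on the conditioning.

{\em Relation to norm minimization}: Our certificate is built by the golfing scheme of Gross \cite{Gro11}. Yuan and Zhang adapted this scheme to the tensor nuclear norm \cite{YZ16}, and then added incoherence constraints to the norm \cite{YZ17}. We use their tangent space in the subspace model. A sample size linear in $n$ suffices for approximate recovery by norms with no known efficient algorithm \cite{GPY19}.

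{\em Spectral analysis of tensors and hypergraphs}: Tradeoffs between time and density for random XOR go back to \cite{RRS17}. Kikuchi matrices were introduced in \cite{WAM19,Has20}, and their normalization by degrees in \cite{HKM23}. Logarithms were recently removed for tensor PCA \cite{KX26} and for XOR \cite{Mao26,SH26}. Our trace count uses the accounting found in Schmidhuber and Hastings \cite{SH26}. In it, new edges are charged to the mean degree, reopened edges are charged to the realized degree, and closings are bounded by a parity argument. Their theorems concern Boolean variables and uniformly random clauses. Section \ref{sec:sampling} explains what else exact completion requires.

\section{Analysis of the Sum-of-Squares Algorithm}\label{sec:analysis}

The proof has two components: a bound on the sampling error (Section \ref{sec:sampling}), and the properties of a dual certificate (Section \ref{sec:cert}). Section \ref{sec:proof} combines them. The technical statements are proved in the appendix.

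Put $s=r\nu$ and $\gamma=\sqrt{\nu\ell}\le n^{-\delta/2}$. Since $\mu\ge1$, the hypothesis of Theorem \ref{thm:main} implies $1\ge p\ge Cn^{-2}$. By enlarging $C$, we may therefore assume that $n$ is large in terms of $\delta$.

Let $y_a=\ip{u_a}{x}$, and define polynomial maps of $x$ by
\[
\pi=\begin{cases}\sum_ay_a^2\,u_a&\text{(orthogonal model)},\\ \sum_ay_a\,u_a&\text{(subspace model)},\end{cases}
\qquad h=\frac{x-\pi}2,\qquad t=\|h\|^2 .
\]
The residual $h$ vanishes at each $u_a$ in the first model, and on all of $V$ in the second.

\subsection{Sampling Error Analysis}\label{sec:sampling}

We measure the error in the seminorm
\[
\|N\|_h=\sup\big\{\,|L(N[h,h,h])|\ :\ L\text{ a pseudo-measure with }L(t)\le1\,\big\}.
\]
Let $\|X\|_\star$ be the least $\theta$ such that all entries, fibers and slices of $X$ have Euclidean norm at most $\theta s\sqrt\nu$, $\theta\sqrt{s\nu}$ and $\theta\sqrt s$, respectively. A {\em batch} is a set $\Lambda\subseteq[n]^3$ that contains each ordered triple independently with probability
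\begin{equation}\label{eq:q}
q=\frac{s}{\epsilon}\sqrt{\frac\nu\ell}=\frac{\mu^3r}{\epsilon\sqrt\ell\,n^{3/2}}\le1,\qquad\text{where }\epsilon\in(0,1].
\end{equation}

\begin{thm}[Sampling error]\label{thm:sampling}
Let $X$ be a fixed tensor with $\|X\|_\star\le1$, let $\Lambda$ be a batch, and let $N=q^{-1}\cP_\Lambda(X)-X$. Then $\|N\|_h\le C\sqrt\epsilon$ with probability at least $1-n^{-10}$.
\end{thm}

The proof is in Appendix \ref{app:A}.

{\em Difference from XOR refutation}: A refutation bounds a cubic form by a constant. We need a bound proportional to $t$, because the error must vanish at the true components. We obtain it by averaging the Kikuchi inequalities of all levels $j\le\ell$ with the polynomial weights $\binom\ell j(1-t)^{\ell-j}$.

In addition, the entries of $X$ can differ greatly in size. Replacing them by their maximum loses the linear dependence on $r$. At large rank there are also many small entries that share an index, and they cannot be discarded. We handle them with a charging rule that depends on how many entries of a slice a walk uses.

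\subsection{Dual Certificate Analysis}\label{sec:cert}

Let $\Psi$ be the matrix with orthonormal columns $u_a\otimes u_a$ in the orthogonal model, and $u_a\otimes u_b$ in the subspace model ($a,b\in[r]$). Let $P_1N$ be the tensor with unfolding $N_{(1)}\Psi\Psi^\top$, and define $P_2,P_3$ in the same way along the other two modes. In an orthonormal basis extending $u_1,\dots,u_r$ these are coordinate projections, and the product of any two of them is the same projection $P_0$. Hence
\[
P=P_1+P_2+P_3-2P_0
\]
is an orthogonal projection. It commutes with transposition, and $PT=T$.

In the orthogonal model, put $\Phi=t+\sum_{a<b}y_a^2y_b^2$ and $\mathcal F=\{u_1,\dots,u_r\}$. In the subspace model, put $\Phi=t$ and $\mathcal F=\{U\}$. Define the seminorm
\[
\tn N=\max\Big\{\|N\|_h,\ \ \|\bar N_{(1)}\Psi\|,\ \ \max_{F\in\mathcal F}\|\bar N_{(1)}(I\otimes F)\|\Big\}.
\]
The first lemma below gives a certificate for the fully observed tensor. The second shows that it tolerates perturbations orthogonal to the range of $P$. The third drives the golfing scheme. All three are proved in Appendix \ref{app:B}.

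\begin{lemma}\label{lem:A}
There are a tensor $A=PA$ with $\|A\|_\star\le1$ and a pseudo-measure $L_*$ such that $L_*(x^{\otimes3})=T$, $L_*(\|x\|^2)=\ip AT$, and every pseudo-measure $L$ satisfies
\[
\ip A{L(x^{\otimes3})}\le L(\|x\|^2)-L(\Phi).
\]
\end{lemma}

\begin{lemma}\label{lem:perp}
For every tensor $N$ and pseudo-measure $L$, we have $\tn N\le\|N\|_F$ and
\[
|\ip{(I-P)N}{L(x^{\otimes3})}|\le120\,\tn N\,L(\Phi).
\]
\end{lemma}

\begin{lemma}\label{lem:golf}
In the setting of Theorem \ref{thm:sampling}, with probability at least $1-2n^{-10}$,
\[
\tn N\le C\sqrt\epsilon,\qquad\|PN\|_\star\le n^{-\delta/5},\qquad\|q^{-1}P\cP_\Lambda P-P\|\le1/2 .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $K=\lceil25/\delta\rceil$, and let $\epsilon$ be a small constant depending on $\delta$. Take the constant in the theorem so large that $p\ge6(K+1)q$. Draw independent batches $\Lambda_0,\dots,\Lambda_K$. Their union meets each permutation class of triples independently, with probability at most $p$. So we can couple the batches with $\Omega$ in such a way that all of them lie in $\Omega$.

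Set $X_0=A$, and for $k=1,\dots,K$ set
\[
N_k=q^{-1}\cP_{\Lambda_k}(X_{k-1})-X_{k-1},\qquad X_k=-PN_k .
\]
Apply Lemma \ref{lem:golf} to each batch, conditionally on the earlier ones. With probability at least $1-n^{-5}$,
\[
\|X_k\|_\star\le n^{-k\delta/5}\ \text{ for all }k,\qquad\sum_k\tn{N_k}\le2C\sqrt\epsilon,
\]
and $\mathcal G=q^{-1}P\cP_{\Lambda_0}P$ has all its eigenvalues at least $1/2$ on the range of $P$.

Since $s\le n$, we have $\|X_K\|_F\le\sqrt{ns}\,n^{-5}\le n^{-4}$. Also $q\ge s\nu\ge n^{-2}$. The tensor $Z=q^{-1}\cP_{\Lambda_0}(\mathcal G^{-1}X_K)$ therefore satisfies
\[
PZ=X_K,\qquad\|Z\|_F^2=q^{-1}\ip{\mathcal G^{-1}X_K}{X_K}\le2n^{-6}.
\]
Put $N=Z+\sum_kN_k$. For small $\epsilon$ we get $\tn N\le1/240$. The tensor
\[
Y=Z+\sum_{k=1}^Kq^{-1}\cP_{\Lambda_k}(X_{k-1})=A+(Z-X_K)+\sum_{k=1}^K(N_k+X_k)=A+(I-P)N
\]
is supported on $\Omega$.

Let $L$ be feasible and let $\Delta=L(x^{\otimes3})-T$. Then $\Delta$ vanishes on $\Omega$. By Lemmas \ref{lem:A} and \ref{lem:perp} and the identity $PT=T$,
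\[
0=\ip Y\Delta\le L(\|x\|^2)-\ip AT-\tfrac12L(\Phi).
\]
Since $L(\Phi)\ge0$, the optimum equals $\ip AT$ and is attained by $L_*$. If $L$ is within $\zeta$ of the optimum, then $L(\Phi)\le2\zeta$. Lemma \ref{lem:perp}, applied to the tensor $(I-P)\Delta$, now gives $\|(I-P)\Delta\|_F\le240\zeta$. Finally,
\[
\sqrt{q/2}\,\|P\Delta\|_F\le\|\cP_{\Lambda_0}P\Delta\|_F=\|\cP_{\Lambda_0}(I-P)\Delta\|_F\le240\zeta .
\]
Thus $\|\Delta\|_F\le Cn\zeta$, and $\zeta=0$ gives exact recovery. The running time is justified in Appendix \ref{app:sdp}.\qed

\subsection{Fundamental limit and random hypergraphs}\label{sec:limit}

To calibrate Theorem \ref{thm:main}, we apply the standard construction of Grigoriev \cite{Gri01} and Schoenebeck \cite{Sch08} to the hypergraph of observed nonzero entries. It shows that the theorem is tight for this program up to a factor $O(\sqrt{\log n})$.

\begin{propo}
Let $r$ be a power of two, and let $n'=n/\mu^2\le n$ be a multiple of $r$. There are an absolute constant $c>0$ and a tensor $T$ in the orthogonal model with the following property. If $p\le c\mu^3r/(\sqrt{\ell\log n}\,n^{3/2})$, then with probability $1-O(1/\sqrt{n'})$ some optimal solution has $L(x^{\otimes3})\ne T$.
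\end{propo}

\begin{proof}
Give the first $n'$ coordinates labels $z_i\in\mathbb F_2^{\log_2r}$, using each label equally often. For each label $a$, let $u_a(i)=(-1)^{\ip a{z_i}}/\sqrt{n'}$ for $i\le n'$ and $u_a(i)=0$ otherwise. Then $T=\sum_au_a^{\otimes3}$ equals $r(n')^{-3/2}$ on the triples in $[n']^3$ with label sum zero, and vanishes elsewhere. Each observed nonzero entry gives a vector $\be_i+\be_j+\be_k$ over $\mathbb F_2$. For $J\subseteq[n']$, let ${\rm len}(J)\in\{0,1,\dots,\infty\}$ be the least number of these vectors that sum to the indicator of $J$.

Suppose that $|J|=b$ and ${\rm len}(J)=f\ge1$. A shortest representation is linearly independent and can be listed in $f!$ orders. All but $b$ of its $3f$ slots can be matched in pairs that carry equal indices, and there are at most $8^f(3f)^{3f/2}$ such patterns. For a pattern that comes from an independent list, the $f$ conditions on the labels are independent. So at most $(n')^{(3f+b)/2}r^{-f}$ lists fit the pattern. Put $f_0=\lceil10\ell\log_2n\rceil$. For $f\le2f_0$ and small $c$, the expected number of such sets $J$ is at most
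\[
(n')^{b/2}\big(120\,p\,(n')^{3/2}\sqrt f/r\big)^f\le(n')^{b/2}\,2^{-f}.
\]
At least $n'(n'-3)/6$ three-element sets have label sum zero. By Markov's inequality, two things hold with the stated probability. No $J$ with $|J|\le8\ell$ has $f_0<{\rm len}(J)\le2f_0$. Some three-element set with label sum zero has ${\rm len}(J)>f_0$.

Let $L$ give a monomial of degree $d$ the value $r(n')^{-d/2}$ if it involves only $x_1,\dots,x_{n'}$ and the set $J$ of its variables with odd exponent has ${\rm len}(J)\le f_0$. Let $L$ vanish on all other monomials. On sets of size at most $4\ell$, the relation ${\rm len}(J\triangle J')\le f_0$ is an equivalence relation, so $L(g^2)\ge0$. Moreover, $L$ respects the identities $x_i^2=\nu$ for $i\le n'$ and $x_i=0$ for $i>n'$. Hence $L$ is a feasible pseudo-measure of value $r$, and $L(x^{\otimes3})\ne T$. In Lemma \ref{lem:A} we have $A=T$ for this tensor (see Appendix \ref{app:lemA}), so every pseudo-measure with third moment $T$ has value at least $r$. Therefore either $L$ is optimal or no optimal solution gives $T$.
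\end{proof}

\subsection{Open Problems and Future Directions}

{\em Faster algorithms.} It would be useful to reach the sample size of Theorem \ref{thm:main} by a spectral initialization followed by the alternating minimization of \cite{JO14}.

{\em Non-orthogonal decompositions and higher orders.} We do not expect the exponent $5/2$ of the rank in the subspace model to be optimal. For orthogonal tensors of order $k$, the natural guess is $\mu^krn^{k/2}/\ell^{k/2-1}$ entries. We have proved this only for $k=3$.

\appendix

\section{Proof of Theorem \ref{thm:sampling} for Sampling Error Analysis}\label{app:A}

The proof has three parts:
\begin{itemize}
\item[(1)] reduce the theorem to a bound on a quartic form with random signs;
\item[(2)] derive that bound from a spectral inequality at each level;
\item[(3)] prove the spectral inequality by counting closed walks.
\end{itemize}

We first record that $h$ inherits the constraints on $x$. Let $\cB$ be the set of sums of terms $g^2$ and $(1-\|x\|^2)g^2$. It is closed under products. An inequality $f\preceq f'$ can be multiplied by an element of $\cB$, provided that all terms keep degree at most $8\ell$.

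\begin{lemma}\label{lem:cone}
The polynomials $1-\|\pi\|^2$, $\nu-\pi_i^2$ and $1-t$ lie in $\cB$, and $h_i^2\preceq\nu$. All terms in these representations have degree at most $4$, and at most $2$ in the subspace model. Moreover, $\pm N[h,h,h]\preceq\|N_{(1)}\|\,t$ for every tensor $N$.
\end{lemma}

\begin{proof}
Let $\rho=\sum_ay_a^2$. Then $1-\rho=(1-\|x\|^2)+\|x-UU^\top x\|^2\in\cB$, and so $1-\rho^2\in\cB$. In the orthogonal model,
\[
1-\|\pi\|^2=(1-\rho^2)+\sum_{a\ne b}y_a^2y_b^2,\qquad
\nu-\pi_i^2=\nu(1-\rho^2)+\sum_{a,b}\big(\nu-u_a(i)u_b(i)\big)y_a^2y_b^2 .
\]
In the subspace model, $\|\pi\|^2=\rho$ and $\nu\rho-\pi_i^2$ is a nonnegative quadratic form. This proves the claims about $\pi$. The claims about $1-t$ and $h_i^2$ follow from
\[
4(1-t)=2(1-\|x\|^2)+2(1-\|\pi\|^2)+\|x+\pi\|^2,\qquad
4(\nu-h_i^2)=2(\nu-x_i^2)+2(\nu-\pi_i^2)+(x_i+\pi_i)^2 .
\]
Finally, $\pm2\ip h{N_{(1)}(h\otimes h)}\preceq\|N_{(1)}\|(t+t^2)\preceq2\|N_{(1)}\|\,t$.
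\end{proof}

\subsection{Reduction to a quartic form}

For a triple $e\in[n]^3$, put $w_e=|X_e|/(q\sqrt{\epsilon\ell})$. By \eqref{eq:q} and $\|X\|_\star\le1$,
\begin{equation}\label{eq:w}
w_e\le1,\qquad\sum_{e\in\text{fiber}}qw_e^2\le\gamma/\ell,\qquad\sum_{e\in\text{slice}}qw_e^2\le1/\gamma .
\end{equation}
Let $W_e=\xi_e\,1\{e\in\Lambda\}\,w_e$, where the $\xi_e$ are independent uniform signs. We will show that, with probability at least $1-n^{-20}$,
\begin{equation}\label{eq:quartic}
\|W[\cdot,h,h]\|^2\preceq Ct/\ell .
\end{equation}
This implies the theorem. Indeed, $\pm2W[h,h,h]\preceq t/\sqrt\ell+\sqrt\ell\,\|W[\cdot,h,h]\|^2$, so \eqref{eq:quartic} gives $\|W\|_h\le C_0/\sqrt\ell$ for a constant $C_0$. In every case $\|W\|_h\le n^{3/2}$, by Lemma \ref{lem:cone}. The function $\varphi(z)=\max(z-2C_0\sqrt\epsilon,0)$ is convex and nondecreasing, so symmetrization gives
\[
\E\,\varphi(\|N\|_h)\le\E\,\varphi\big(2\sqrt{\epsilon\ell}\,\|W\|_h\big)\le2\sqrt\epsilon\,n^{-18}.
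\]
By Markov's inequality, $\|N\|_h\le(2C_0+1)\sqrt\epsilon$ with probability at least $1-2n^{-18}$.

{\bf Degrees.} A triple $e=(c,i,k)$ has {\em center} $c$ and two {\em arcs}, $i\to k$ and $k\to i$. We count two arcs even if $i=k$. Let $\alpha_{ci}$ be the sum of $W_e^2$ over the arcs with center $c$ and tail $i$. By \eqref{eq:w},
\begin{equation}\label{eq:mean}
\E\alpha_{ci}\le2\gamma/\ell,\qquad\sum_c\E\alpha_{ci}\le2/\gamma .
\end{equation}
Let $m=\lceil200/\delta\rceil$, and let ${\rm sym}_m$ be the elementary symmetric polynomial of degree $m$. For numbers $z_a\in[0,1]$,
\begin{equation}\label{eq:sym}
\textstyle\sum_az_a\ge m\quad\Longrightarrow\quad{\rm sym}_m(z)\ge1 .
\end{equation}
To see this, let $Z$ be a sum of independent Bernoulli variables with means $z_a$. Then ${\rm sym}_m(z)=\E\binom Zm\ge\E Z-m+1$.

By \eqref{eq:sym} and Markov's inequality, the sum of $W_e^2$ over a fiber reaches $m$ with probability at most $\gamma^m\le n^{-100}$. By Chernoff's bound, the sum over a slice exceeds $2/\gamma$ with probability at most $\exp(-1/(3\gamma))$. So, with probability at least $1-n^{-90}$, for all $c$ and $i$,
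\begin{equation}\label{eq:deg}
\alpha_{ci}\le2m,\qquad\sum_{c'}\alpha_{c'i}\le4/\gamma,\qquad\sum_{i'}\alpha_{ci'}\le4/\gamma .
\end{equation}
Put $\alpha_c(h)=\sum_i\alpha_{ci}h_i^2$. Since $h_i^2\preceq\nu=\gamma^2/\ell$, on the event \eqref{eq:deg} we have
\begin{equation}\label{eq:alphah}
\alpha_c(h)\preceq4\gamma/\ell,\qquad\sum_c\alpha_c(h)\preceq4t/\gamma,\qquad\sum_c\alpha_c(h)^2\preceq16t/\ell .
\end{equation}

{\bf Decoupling.} Expand $\|W[\cdot,h,h]\|^2$ over ordered pairs of triples with a common center. The pairs of equal triples contribute
\[
\sum_{c,i,k}W_{cik}^2h_i^2h_k^2\preceq\nu\sum_c\alpha_c(h)\preceq4t/\ell .
\]
For the other pairs, identify the triples with distinct vectors in a vector space over $\mathbb F_2$ of size at most $2n^3$. Each linear functional colors the triples red and blue. Two distinct triples get different colors under exactly half of these colorings. Let $R_c$ be the sum of $W_{cik}(\be_i\be_k^\top+\be_k\be_i^\top)$ over the red triples with center $c$, and let $B_c$ be the same sum over the blue ones. The pairs of distinct triples then contribute the average, over the colorings, of
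\[
Q=\sum_c(h^\top R_ch)(h^\top B_ch).
\]
It suffices to prove $Q\preceq Ct/\ell$ for each of these colorings.

\subsection{Averaging over the levels}

Fix a coloring and integers $0\le j',j''\le\ell$, and put $j=j'+j''$. A {\em state} $S=(S',S'')\in[n]^{j'}\times[n]^{j''}$ lists the positions of $j'$ red and $j''$ blue particles. For an $n\times n$ matrix $R$, let $R^{[j']}$ be the sum, over the $j'$ tensor factors of $(\R^n)^{\otimes j'}$, of $R$ acting on that factor. Write $\alpha_c(S')=\sum_a\alpha_{c,S'_a}$. Define matrices indexed by states:
\[
M=\sum_cR_c^{[j']}\otimes B_c^{[j'']},\qquad\Gamma={\rm diag}\big(j+d(S)\big),\quad\text{where }d(S)=\sum_c\alpha_c(S')\,\alpha_c(S'').
\]
Consider the following $2n$ functions $\beta$ on $[n]$: the indicators of single points, and the functions $i\mapsto\alpha_{ci}/(2m)$. Call $S$ {\em good} if $\sum_a\beta(S'_a)<m$ and $\sum_a\beta(S''_a)<m$ for all of them. In a good state, each point carries fewer than $m$ particles of each color, and $\alpha_c(S'),\alpha_c(S'')\le2m^2$ for all $c$. Let $\Pi$ be the coordinate projection onto the good states.

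\begin{lemma}\label{lem:trace}
If $j',j''\ge1$, then $\|\Gamma^{-1/2}\Pi M\Pi\Gamma^{-1/2}\|\le C$ with probability at least $1-n^{-90}$.
\end{lemma}

Assume \eqref{eq:deg}, and assume the conclusion of the lemma for all colorings and all $j',j''$. By a union bound, this has probability at least $1-n^{-20}$.

Row sums give $\|M\|\le n(2n\ell)^2\le4n^5$. Splitting a vector $v$ as $\Pi v+(I-\Pi)v$, we get
\[
v^\top Mv\le v^\top\Pi M\Pi v+\|v\|^2+20n^{10}\|(I-\Pi)v\|^2 .
\]
Let $D$ be the diagonal matrix with entries $\sum_\beta\big({\rm sym}_m(\beta(S'))+{\rm sym}_m(\beta(S''))\big)$, where $\beta$ is applied to each coordinate. Every $\beta$ takes values in $[0,1]$, so \eqref{eq:sym} shows that $D$ dominates $I-\Pi$. Therefore
\begin{equation}\label{eq:psd}
C\Gamma+20n^{10}D-M\quad\text{is positive semidefinite.}
\end{equation}
This also holds when $j'=0$ or $j''=0$, because then $M=0$.

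Now take $v=h^{\otimes j'}\otimes h^{\otimes j''}$ and $\omega_a=\binom\ell a(1-t)^{\ell-a}\in\cB$. Evaluate the quadratic form \eqref{eq:psd} at $v$ and multiply by $\omega_{j'}\omega_{j''}$. The result is $\succeq0$, with terms of degree at most $4j+4(2\ell-j)=8\ell$. We sum over $j',j''$ using the polynomial identity
\[
\sum_{a=b}^\ell\omega_a\binom ab\,t^{a-b}=\binom\ell b .
\]
With $\beta(h)=\sum_i\beta(i)h_i^2$, the three sums are
\begin{align*}
\sum_{j',j''}\omega_{j'}\omega_{j''}\,v^\top Mv&=\ell^2Q,\\
\sum_{j',j''}\omega_{j'}\omega_{j''}\,v^\top\Gamma v&=2\ell t+\ell^2\sum_c\alpha_c(h)^2\ \preceq\ 18\,\ell t,\\
\sum_{j',j''}\omega_{j'}\omega_{j''}\,v^\top Dv&=2\binom\ell m\sum_\beta\beta(h)^m\ \preceq\ 4n(4\gamma)^{m-1}\,\ell t .
\end{align*}
The second line uses \eqref{eq:alphah}. The third sum is zero if $m>\ell$. Otherwise we used $\beta(h)\preceq4\gamma/\ell$ for $m-1$ factors and $\beta(h)\preceq t$ for the last one, in degree $4m\le8\ell$. Since $\gamma^{m-1}\le n^{-99}$, we conclude that $\ell^2Q\preceq C\ell t$. This proves \eqref{eq:quartic}.

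\subsection{Proof of Lemma \ref{lem:trace}}

A {\em step} chooses a particle and an arc of the same color whose tail is the position of that particle. It sends the particle to the head of the arc. A {\em move} consists of a red step along a triple $e$ and a blue step along a triple $e'$ with the same center. Each entry of $M$ is the sum of $W_eW_{e'}$ over the moves between two states.

Let $\widetilde M=\Gamma^{-1/2}\Pi M\Pi\Gamma^{-1/2}$, and let $\tau$ be the largest even integer not exceeding $(\delta/6)j\ln n$. Then ${\rm tr}\,\widetilde M^\tau$ is the sum of
\[
\prod_{b=1}^\tau\frac{W_{e_b}W_{e'_b}}{j+d(S_{b-1})}
\]
over the closed walks of $\tau$ moves through good states $S_0,\dots,S_\tau=S_0$. The matrices $\Pi$ and $\Gamma$ do not depend on the signs. Averaging over the signs therefore leaves only the walks that use every triple an even number of times. Such a walk contributes a nonnegative amount, which is zero unless all its triples lie in $\Lambda$.

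For a given walk, let $\alpha^b_{ci}$ be the sum of $w_e^2$ over the arcs with center $c$ and tail $i$ whose triples occur in the first $b$ moves. Put $d_b=\sum_c\alpha^b_c(S'_b)\alpha^b_c(S''_b)$. These quantities are not random. If all triples of the walk lie in $\Lambda$, then $\alpha^b\le\alpha$ and $d_b\le d(S_b)$. Call a closed walk {\em admissible} if it uses every triple an even number of times, and each $S_b$ is good with $\alpha^b$ in place of $\alpha$. Then
\begin{equation}\label{eq:walks}
\E\,{\rm tr}\,\widetilde M^\tau\le\sum_{\text{admissible walks}}q^{\#\text{distinct triples}}\prod_{b=1}^\tau\frac{w_{e_b}w_{e'_b}}{j+d_{b-1}} .
\end{equation}

{\bf Charges.} The {\em size} $g_c\ge2$ of a visited center is the number of distinct triples with center $c$ in the whole walk. The center is {\em simple} if $g_c=2$, and {\em complex} otherwise. All visits to a simple center use the same pair $e,e'$. We give each move a type and a charge.
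\begin{center}
\begin{tabular}{clc}
Type&Move&Charge\\\hline
1&first visit to a simple center, with a new red head&$q^2w_e^2w_{e'}^2$\\
2&any other first visit to a simple center&$\gamma^{-1}q^2w_e^2w_{e'}^2$\\
3&third, fifth, \dots\ visit to a simple center&$w_e^2w_{e'}^2$\\
4&second, fourth, \dots\ visit to a simple center&$1$\\
5&first visit to a complex center&$q^2w_e^2w_{e'}^2$\\
6&later visit to a complex center&product of two step charges
\end{tabular}
\end{center}
The head of a red step is {\em new} if no red particle has occupied it before the step. In type 6, a step along $e$ at center $c$ has charge
\[
\gamma^{-1}\sqrt{g_c}\,qw_e^2\ \text{ on the first use of }e,\qquad1/\sqrt{g_c}\ \text{ on the second use},\qquad w_e\ \text{ on later uses}.
\]
Let $G_0$ be the number of moves of type 2, and put $G=G_0+\sum_{c\text{ complex}}g_c$. The numerator of a term in \eqref{eq:walks}, including the power of $q$, equals the product of the charges times
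\begin{equation}\label{eq:gain}
\gamma^{G_0}\prod_{c\text{ complex}}g_c\,\gamma^{g_c-2}\ \le\ 4^\tau\gamma^{G/3}.
\end{equation}
Here we used $g_c-2\ge g_c/3$ and $\sum_cg_c\le2\tau$.

The {\em pattern} of a walk consists of its sequence of types and the sizes of its complex centers, in order of first appearance. There are at most $6^\tau4^\tau$ patterns. The pattern determines $G$. Given the pattern, the charge of a move depends only on that move and the earlier ones.

{\bf One move.} Fix a pattern, the initial state and the first $b$ moves. Consider the next moves that can be completed to an admissible walk with this pattern. We claim that their charges sum to at most
\begin{equation}\label{eq:onemove}
d_b+C(j+G).
\end{equation}
By \eqref{eq:mean}, the sum of $qw_e^2$ over the steps of one color is at most $2\gamma$ at any one center, and at most $2j/\gamma$ over all centers.

{\em Types 1 and 5.} The sum is at most $(2j/\gamma)(2\gamma)=4j$.

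{\em Type 2.} There are at most $\ell$ choices for the red particle and at most $j+\tau$ for its head. With the tail and head fixed, the sum of $qw_e^2$ over all centers is at most $2\gamma/\ell$, by the fiber bound in \eqref{eq:w}. The blue step contributes at most $2\gamma$. The total charge is at most $4\gamma(j+\tau)\le j$.

{\em Type 3.} Both triples have occurred before, so the sum is at most $d_b$.

{\em Type 4.} View each red triple $(c,i,k)$ as an edge $\{i,k\}$ of a multigraph on $[n]$. Call it {\em open} if it has been used an odd number of times so far. The red triple of a move of type 4 is open.

A vertex of odd degree in the open multigraph is occupied by a red particle at time $0$ or at time $b$. So there are at most $2j$ such vertices. Delete the open edges whose head was not new at their first use. There are at most $G$ of these, since each comes from a move of type 2 or from a complex center. Every remaining edge reached a new vertex at its first use, so the remaining edges form a forest. This forest has at most $2j+2G$ vertices of odd degree, and hence at most that many leaves.

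In a forest, $\sum_i\max(\deg(i)-2,0)$ is at most the number of leaves. So the forest degrees of the vertices in $S'_b$ sum to at most $4j+2G$. Restoring the deleted edges, at most $4(j+G)$ open arcs have their tail in $S'_b$. Given the red arc, there are at most $m$ choices for the red particle. The blue triple is determined, and it allows at most $2m$ blue steps. The total is at most $8m^2(j+G)$.

{\em Type 6.} Fix a complex center $c$ that has already been visited, and fix a color. The steps that use a triple for the first time have total charge at most $2\sqrt{g_c}$. By admissibility, there are at most $2mg_c$ steps along triples that have already occurred. Among these, the second uses have total charge at most $2m\sqrt{g_c}$. The charges of the later uses have squares that sum to at most $2m^2$, again by admissibility. By the Cauchy--Schwarz inequality, their total is at most $2m^{3/2}\sqrt{g_c}$. Multiplying the bounds for the two colors gives $Cg_c$, and summing over the complex centers gives $CG$.

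This proves \eqref{eq:onemove}.

{\bf Summation.} After division by $j+d_b$, the bound \eqref{eq:onemove} is at most $C(1+G/j)$. For a fixed pattern and initial state, sum over the last move, then over the one before it, and so on. With \eqref{eq:walks} and \eqref{eq:gain}, this gives
\[
\E\,{\rm tr}\,\widetilde M^\tau\le n^j\,C^\tau\max_{G\ge0}\gamma^{G/3}(1+G/j)^\tau\le n^jC^\tau,
\]
because $(1+G/j)^\tau\le\exp(G\tau/j)\le n^{\delta G/6}\le\gamma^{-G/3}$. For large $n$ we have $\tau\ge(\delta/12)j\ln n$. By Markov's inequality, $\|\widetilde M\|$ exceeds $C\exp(1200/\delta)$ with probability at most $n^{j-100j}\le n^{-90}$.\qed

\section{Dual Certificate Analysis}\label{app:B}

\subsection{The semidefinite program}\label{app:sdp}

Since $1-x_i^2\in\cB$, every nonconstant monomial $g$ of degree at most $4\ell$ satisfies $L(g^2)\le L(\|x\|^2)$. Every monomial in the domain of $L$ is a product $gg'$ of two such monomials, and $2|L(gg')|\le L(g^2)+L(g'^2)$. So all moments are bounded by the objective, and its sublevel sets are compact.

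By polarization, every symmetric tensor $S$ is the third moment of a measure on the cube $[-\frac1{2n},\frac1{2n}]^n$ with mass at most $n^{O(1)}\|S\|_F$. Scale the data so that $\|\cP_\Omega(T)\|_F=1$ (if the data are zero, output zero), and take such a measure for $S=\cP_\Omega(T)$. Add the uniform distribution on the cube. This does not change the third moments, and it makes all the forms $L(\chi g^2)$ positive definite, with least eigenvalue at least $2^{-n^{O(\ell)}}$. We thus have the inner and outer balls needed by the ellipsoid method \cite{GLS88}. It finds a feasible $L$ within $\zeta=\varepsilon/(Cn)$ of the optimum in $n^{O(\ell)}\,{\rm polylog}(1/\varepsilon)$ operations. Since $\|T\|_F\ge1$, this gives the last claim of Theorem \ref{thm:main}.

\subsection{A technical lemma}

Let $\lambda=\max_i\|U^\top\be_i\|^2\le\min(1,s)$, and let $\psi_{jk}^\top$ be the rows of $\Psi$. In both models $\|\psi_{jk}\|^2\le\nu\lambda$. The matrix $\sum_k\psi_{jk}\psi_{jk}^\top$ equals ${\rm diag}(u_a(j)^2)$ in the orthogonal model, and $(U^\top\be_j\be_j^\top U)\otimes I_r$ in the subspace model. In both it has norm at most $\nu$ and trace at most $s$. The same bounds hold with $j$ and $k$ exchanged.

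Call a matrix {\em $\theta$-small} if its norm is at most $\theta$ and each of its rows has norm at most $\theta\sqrt\lambda$.

\begin{lemma}\label{lem:star}
(a) If $H$ is $\theta$-small, then the tensor with unfolding $H\Psi^\top$ has $\star$-norm at most $\theta$.

(b) If $\|N_{(1)}\Psi\|\le\theta$, then $P_0N$ has unfolding $H_0\Psi^\top$ for a $\theta$-small matrix $H_0$.
\end{lemma}

\begin{proof}
(a) The entries are $\ip{H_i}{\psi_{jk}}$, where $H_i$ is row $i$ of $H$. They are at most $\theta\lambda\sqrt\nu$ in absolute value. The fiber $(\cdot,j,k)$ has squared norm $\|H\psi_{jk}\|^2\le\theta^2\nu\lambda$. The fiber $(i,j,\cdot)$ has squared norm at most $\nu\|H_i\|^2\le\theta^2\nu\lambda$. The slice $(i,\cdot,\cdot)$ has squared norm $\|H_i\|^2\le\theta^2\lambda$. The slice $(\cdot,j,\cdot)$ has squared norm at most $\theta^2\sum_k\|\psi_{jk}\|^2\le\theta^2s$. The remaining cases follow by exchanging $j$ and $k$. Now use $\lambda\le s$.

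(b) Let $H=N_{(1)}\Psi$. Then $H_0=UJ$, where $J$ is $U^\top H$ in the subspace model and the diagonal part of $U^\top H$ in the orthogonal model. In both cases $\|J\|\le\theta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:A}}\label{app:lemA}

{\em Orthogonal model.} Take $A=\sum_au_a^{\otimes3}$ and $L_*(f)=\sum_a\sigma_af(u_a)$. Then $PA=A$, $L_*(x^{\otimes3})=T$ and $L_*(\|x\|^2)=\sum_a\sigma_a=\ip AT$. Since $A_{(1)}=U\Psi^\top$, Lemma \ref{lem:star} gives $\|A\|_\star\le1$. We have $A[x,x,x]=\ip x\pi$, so with $\rho=\sum_ay_a^2$,
\[
2\big(\|x\|^2-A[x,x,x]\big)=4t+\|x\|^2-\|\pi\|^2=4t+(\|x\|^2-\rho)+\rho(1-\rho)+\sum_{a\ne b}y_a^2y_b^2\ \succeq\ 2\Phi .
\]

{\em Subspace model.} For symmetric $S$, let $\mathcal N(S)$ be the least value of $L(\|x\|^2)$ over the pseudo-measures with $L(x^{\otimes3})=S$. By Appendix \ref{app:sdp} it is finite and attained. Let $L_*$ attain it for $S=T$. The function $\mathcal N$ is convex and positively homogeneous. So a subgradient $A'$ at $T$ satisfies $\ip{A'}T=\mathcal N(T)$ and $\ip{A'}S\le\mathcal N(S)$ for all $S$. Let $A$ be the orthogonal projection of $A'$ onto $V\otimes V\otimes V$. Then $PA=A$ and $\ip AT=\mathcal N(T)$.

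The map $\pi$ is linear. By Lemma \ref{lem:cone}, $f\mapsto L(f\circ\pi)$ is a pseudo-measure whenever $L$ is one. Hence
\[
\ip A{L(x^{\otimes3})}=\ip{A'}{L(\pi^{\otimes3})}\le L(\|\pi\|^2)=L(\|x\|^2)-4L(t).
\]
Evaluation at $\pm u$, for a unit vector $u\in V$, is a pseudo-measure, so $|A[u,u,u]|\le1$. Banach's theorem \cite{Ban38} states that a symmetric multilinear form on a real Euclidean space attains its norm at equal arguments. It gives $|A[z,z',z'']|\le\|U^\top z\|\,\|U^\top z'\|\,\|U^\top z''\|$. So the entries of $A$ are at most $\nu^{3/2}$ in absolute value, and its fibers have norm at most $\nu$. Its slices have rank at most $r$ and spectral norm at most $\sqrt\nu$. Therefore $\|A\|_\star\le1$.\qed

\subsection{Proof of Lemma \ref{lem:perp}}

The bound $\tn N\le\|N\|_F$ follows from Lemma \ref{lem:cone}, because $\Psi$ and each $F\in\mathcal F$ have orthonormal columns. Let $\theta=\tn N$ and $W=(I-P)\bar N$. Then $W$ is symmetric, and the quantity to bound is $|L(W[x,x,x])|$. Recall that $x=2h+\pi$.

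{\em Subspace model.} Here $h\perp V$ and $\pi\in V$, so
\[
W[x,x,x]=8\bar N[h,h,h]+12\bar N[h,h,\pi].
\]
Also $\bar N[h,h,\pi]=\ip h{\bar N_{(1)}(I\otimes U)(h\otimes U^\top x)}$, which gives $\pm2\bar N[h,h,\pi]\preceq\theta(t+t\rho)\preceq2\theta t$. So $|L(W[x,x,x])|\le20\,\theta L(t)$.

{\em Orthogonal model.} By symmetry and Lemma \ref{lem:star}(b), each of $P_0\bar N,\dots,P_3\bar N$ has an unfolding, along some mode, of norm at most $\theta$. Together with Lemma \ref{lem:cone}, this gives
\[
\|W\|_h\le6\theta,\qquad\|W[\cdot,\cdot,u_a]\|\le6\theta\quad\text{for all }a.
\]
Since $PW=0$, we have $W[\cdot,u_a,u_a]=0$. Using $6h+\pi=3x-2\pi$, we obtain
\[
W[x,x,x]=8W[h,h,h]+12\sum_ay_a^2\,W[h,h,u_a]+\sum_{a\ne b}y_a^2y_b^2\,W[3x-2\pi,u_a,u_b].
\]
Under $L$, the first term is at most $48\,\theta L(t)$ in absolute value. The second lies between $\pm72\,\theta\rho t$ in the order $\preceq$, and $\rho t\preceq t$.

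For the third term, let $\|z\|\le1$. Then $2(1\pm\ip zx)=\|x\pm z\|^2+(1-\|x\|^2)+(1-\|z\|^2)$ lies in $\cB$, and the same holds with $\pi$ in place of $x$. Since $\|W[\cdot,u_a,u_b]\|\le6\theta$, the third term lies between $\pm60\,\theta\sum_{a<b}y_a^2y_b^2$. All these inequalities have degree at most $8$. Adding them gives $|L(W[x,x,x])|\le120\,\theta L(\Phi)$.\qed

\subsection{Proof of Lemma \ref{lem:golf}}

We use the matrix Bernstein inequality \cite{Tro12}. Let $Z_e$ be independent centered $d_1\times d_2$ matrices with $\|Z_e\|\le R$. Suppose that both $\|\sum\E Z_eZ_e^\top\|$ and $\|\sum\E Z_e^\top Z_e\|$ are at most $v$. Then
\[
\mathbb P\Big(\big\|\textstyle\sum_eZ_e\big\|\ge z\Big)\le(d_1+d_2)\exp\Big(-\dfrac{z^2}{2v+2Rz/3}\Big).
\]
The entries of $N$ are independent and centered, with $|N_e|\le|X_e|/q$ and $\E N_e^2\le X_e^2/q$. Put $\eta=s\nu/q=\epsilon\gamma$. We apply the inequality to three sums.
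\begin{itemize}
\item For $H=N_{(1)}\Psi=\sum N_{ijk}\be_i\psi_{jk}^\top$, we have $R\le\eta\sqrt\lambda$. The slice bound on $X$ makes the first variance at most $\eta\lambda$. The fiber bound and $\sum_{j,k}\psi_{jk}\psi_{jk}^\top=I$ make the second at most $\eta$.
\item For a single row of $H$, we have $R\le\eta\sqrt\lambda$ and $v\le\eta\lambda$.
\item For $F\in\mathcal F$, the rows $F_k$ have squared norm at most $\nu$. So $N_{(1)}(I\otimes F)=\sum N_{ijk}\be_i(\be_j\otimes F_k)^\top$ has $R\le\eta$, and the slice bounds give $v\le\eta$.
\end{itemize}
Let $\theta=C\sqrt{\eta\log n}$. With probability at least $1-n^{-11}$, the matrix $H$ is $\theta$-small and $\|N_{(1)}(I\otimes F)\|\le\theta$ for all $F\in\mathcal F$, and the same holds for all six transposes of $N$. For large $n$ we have $\theta\le\sqrt\epsilon$, so Theorem \ref{thm:sampling} gives $\tn N\le C\sqrt\epsilon$. By Lemma \ref{lem:star}, $\|PN\|_\star\le5\theta\le n^{-\delta/5}$.

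Finally, let $E_e$ be the standard basis tensor at the triple $e$. Then
\[
q^{-1}P\cP_\Lambda P-P=\sum_e\big(q^{-1}1\{e\in\Lambda\}-1\big)(PE_e)(PE_e)^\top,\qquad\|PE_e\|_F^2\le\sum_{i=1}^3\|P_iE_e\|_F^2\le3\nu\lambda .
\]
For this sum $R,v\le3\eta$. So its norm is at most $1/2$ with probability at least $1-n^{-11}$.\qed

\end{document}
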